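# Network Reconfiguration with an Exact Budget: the Optimal Ratio in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of closing $k$ switchable edges on top of a connected backbone so as to minimize the electrical energy of a fixed demand. Talkington, Ostrovskii and Molzahn gave a randomized algorithm for this problem. Its guarantee requires a large algebraic connectivity, and it performs a number of Laplacian solves proportional to the edge budget. We give an algorithm that needs no spectral assumption, never exceeds the budget, and runs in almost-linear time. On a graph with $n$ nodes and weight ratio $\kappa$, its approximation ratio is $1+O(\kappa n/k)$ for every $k\ge1$. For $k\ge 2n$, the ratio is $1+O(n/k)$ whatever the weights. We show that improving these bounds by more than a constant factor in the excess over $1$ is NP-hard; for unit weights this holds at every polynomial scale of $k$. The main ingredient is a dependent rounding scheme that uses only polylogarithmically many Laplacian solves.

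## 1 Introduction

Let $G=(N,E,w)$ be an undirected multigraph with $n$ nodes, $m$ edges and positive conductances $w$, and let $d\perp\mathbf 1$ be a nonzero demand vector. A connected spanning subgraph $T\subseteq E$, the *backbone*, is always in service. Every edge of $F:=E\setminus T$ has a switch. If $q$ edges may be in service in total, then $k:=q-|T|$ switches may be closed. The reconfiguration problem is

$$
\begin{aligned}
\mathcal P(d):\qquad \min_s\quad & \varphi(s):=d^\top L_s^\dagger d &&\text{(Congestion)}\\
\text{s.t.}\quad & \|s\|_1\le k &&\text{(Budget)}\\
& s\in\{0,1\}^F. &&\text{(Switching)}
\end{aligned}
$$

Here $L_s:=L_T+\sum_{e\in F}s_ew_ea_ea_e^\top$, where $L_T$ is the Laplacian of the backbone and $a_e$ is the signed incidence vector of $e$. We write $\kappa$ for the ratio of the largest weight to the smallest.

We prove three results about $\mathcal P(d)$.

1. **Rounding.** Any fractional solution can be rounded in nearly-linear time, within the budget, at an expected loss controlled by the resistances of the backbone (Theorem 1).
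2. **Approximation.** In almost-linear time one can attain the ratio $1+O(\kappa n/k)$ for every $k$, and the ratio $1+O(n/k)$ for $k\ge2n$ (Theorem 2 and Corollary 2.1).
3. **Optimality.** For an absolute constant $c_2>0$, the ratio $1+c_2n/k$ is NP-hard to attain with unit weights. So is $1+c_2\kappa n/k$ when $k\le c_2n$ (Theorem 3).

### 1.1 Motivation

Talkington, Ostrovskii and Molzahn [1] proposed $\mathcal P(d)$ as a model of transmission switching under DC power flow. They solve the continuous relaxation by Frank–Wolfe and then round the switches independently. Under a normalization of the demand, their main result [1, Theorem 4] gives the ratio $(1+\alpha)/(1-\varepsilon)$ with probability $1-\delta$, in time $\tilde O(mq/\alpha)$. The budget holds in expectation, or with high probability after shrinking the switching probabilities. At a fractional solution $s$, their rounding error is

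$$
\varepsilon=\sqrt{\frac{6\,w_{\max}\log((n-1)/\delta)}{\lambda_2(L_s)}} . \tag{1}
$$

Taking traces gives $\lambda_2(L_s)\le 2qw_{\max}/(n-1)$. Hence $\varepsilon<1$ is possible only if $q=\Omega(n\log n)$, and sparse networks are not covered.

Our algorithm covers every budget. It also improves the guarantee of [1] where that guarantee applies. If $\varepsilon<1$ and $\log((n-1)/\delta)\ge2$, Corollary 2.1(c) gives the ratio $1+\alpha+O(\varepsilon^2/\log(n/\delta))$. In the running time, the factor $q/\alpha$ becomes $m^{o(1)}\operatorname{polylog}(\kappa/(\alpha\delta))$.

### 1.2 Related work

**Experimental design.** Problem $\mathcal P(d)$ is a case of Bayesian C-optimal design with prior precision $L_T$. Regret minimization gives the ratio $1+\epsilon$ when $k=\Omega(n/\epsilon^2)$ [3]; see also [4, 5]. The closest earlier guarantee we know is due to Dereziński, Liang and Mahoney [2]. Let $d_{\rm eff}=\operatorname{tr}(L_s^\dagger(L_s-L_T))\le n-1$ at an optimal fractional solution $s$. For $k\ge4d_{\rm eff}$ they obtain the ratio

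$$
1+8d_{\rm eff}/k+8\sqrt{\ln(k/d_{\rm eff})/k},
$$

using a semidefinite program followed by $O(mnk+k^2n^2)$ further time. Thus for $k\ge 4n$ an excess of order $n/k$ was already available in polynomial time, up to the square-root term. In that range our main contributions are the running time and the matching hardness.

For smaller $k$ their hypothesis can fail even with unit weights, for example when $s$ half-closes $2k$ shortcuts of long disjoint backbone paths. To our knowledge, the ratio $O(\kappa n/k)$ is new in that range. On a particular instance, either bound can be the smaller one.

**Graph algorithms.** Chan, Lau, Schild, Wong and Zhou [6] give an $8$-approximation for one source and one sink, with unit weights and no backbone. They exploit the fact that fractional edges share a common ratio of flow to conductance, and Lemma 2 uses the same idea. Wallisch et al. [7] study the variant in which the output must be a spanning tree. Yalamanchili and Bhaskara [8] give bicriteria algorithms for the Kirchhoff index and the resistance diameter when any edge may be added. They also interpret the shorting of nodes as a projection, as we do below.

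**Randomized algorithms.** Our rounding is a martingale walk in the tradition of Lovett and Meka [9] and Bansal [10]. Ridge-type covariances appear in the Gram–Schmidt walk design [11]. Scaling a step by the distance to the boundary comes from the Dikin walk [12]. Nearly-linear-time partial colorings are known for spectral sparsification [13, 14], where edges may be reweighted. Our walk has to keep the weights and the cardinality fixed, and to finish in polylogarithmically many steps without a logarithmic loss in the objective.

**Algorithmic tools.** The Lagrangian of the relaxation is a flow problem with the reverse Huber penalty known from sparse regression [15]. See [16, 17] for rounding results for that problem which exploit low rank. Chen et al. [18] solve a broad class of convex flow problems in almost-linear time. We include a direct reduction to linear costs, in the spirit of [19, 20], so that only the basic minimum-cost flow theorem is needed.

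## 2 Preliminaries

We assume $1\le k<|F|$, since the other cases are trivial; in particular $n\le m$. We scale so that $1\le w_e\le\kappa$ and $\|d\|_2=1$, and put $w_F:=\max_{e\in F}w_e$. We write $\|x\|_K^2=x^\top Kx$. Running times count arithmetic operations, and $\tilde O$ hides factors polylogarithmic in $m,\kappa,1/\alpha,1/\delta$. We use Thomson's principle, Rayleigh monotonicity, Foster's theorem and the triangle inequality for effective resistance; see [24].

**Definition 2.1 (Shorted leverage).** For a nonempty set $K\subseteq N$ and an edge $e\in F$, let

$$
\varrho_K(e):=\min\big\{\|a_e-b\|^2_{L_T^\dagger}\ :\ b\perp\mathbf 1,\ \operatorname{supp}b\subseteq K\big\}.
$$

By Thomson's principle, this is the effective resistance between the ends of $e$ in the backbone after $K$ is merged into one node. Define

$$
\ell_i:=\min_{1\le|K|\le i}\ \max_{e\in F}\ w_e\varrho_K(e),
\qquad
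\tau:=\min_{1\le i\le\lceil k/2\rceil}\Big(\frac{i-1}{k}+\ell_i\Big).
$$

The sequence $\ell_i$ is nonincreasing and $\ell_n=0$. The parameter $\tau$ is used only in the analysis; the algorithm does not compute it.

### 2.1 Relaxed problem formulation

Let $S_k:=\{s\in[0,1]^F:\|s\|_1\le k\}$ and $\varphi_\star:=\min_{S_k}\varphi$. The function $\varphi$ is convex and nonincreasing, and $\varphi_\star$ is at most the optimum of $\mathcal P(d)$. For all $s\in[0,1]^F$ and $e\in F$,

$$
\frac1{2m\kappa}\le\varphi(s)\le n^2,\qquad \ell_1\le n\kappa,\qquad w_ea_ea_e^\top\preceq n\kappa L_T . \tag{2}
$$

The lower bound follows from $\|L_s\|\le2m\kappa$. The other bounds follow by routing along a spanning tree of $T$.

Given an accuracy $\alpha\in(0,1)$, let $\xi$ be the largest power of two not exceeding $c_0\alpha/(m^3\kappa)$, and put $\Lambda:=\ln(1/\xi)$. Here $c_0$ is a small absolute constant, fixed after all the other constants.

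### 2.2 Structural properties of the backbone

**Lemma 1 (Bounds on $\tau$).**

- (a) $\tau\le9\kappa n/k$.
- (b) If $k\ge2n$, then $\tau\le n/k$.
- (c) If some $s\in S_k$ has $\theta:=w_F/\lambda_2(L_s)\le1/8$, then $\tau\le12\theta$.

The proof appears in Appendix A.1.

### 2.3 Second-order information

For an orientation of the edges of $F$, define the positive semidefinite matrix $M$ by

$$
M_{ee'}:=\sqrt{w_ew_{e'}}\;a_e^\top L_T^\dagger a_{e'} .
$$

The next lemma replaces the congestion by a quadratic whose curvature is a multiple of $M$.

**Lemma 2 (Quadratic majorant).** Let $s\in S_k$ and $k'\in\{1,\dots,k\}$. In time $\tilde O(m)$ one can compute an orientation of $F$ and a point $s^0\in S_{k'}$ that is integral or has $\|s^0\|_1=k'$. With probability at least $1-\xi$, there are a number $\pi\ge0$ and a quadratic function $U$ such that:

- (i) $\varphi\le U$ on $[0,1]^F$;
- (ii) $\pi k'\le U(s^0)\le(1+3\xi)(k/k')\,\varphi(s)$;
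- (iii) for every $u$, and every $z$ supported on the fractional coordinates of $s^0$,
$$\tfrac12\big(U(u+z)+U(u-z)\big)=U(u)+\pi\,z^\top Mz .$$

The proof appears in Appendix A.2.

## 3 Main Results

### 3.1 Approximation primitives

#### 3.1.1 Fast solvers

We use two published algorithms.

- **Laplacian systems [21].** Let $L$ be the Laplacian of a connected graph with $m$ edges, and let $b\perp\mathbf1$. In time $O(m\operatorname{polylog}(m/\delta)\log(1/\epsilon))$ one can find $\hat x$ such that $\|\hat x-L^\dagger b\|_L\le\epsilon\|L^\dagger b\|_L$ with probability $1-\delta$. We call $\epsilon$ the *tolerance*. In particular, $d^\top\hat x$ estimates $\varphi(s)$ within a factor $1\pm\epsilon$ when $L=L_s$ and $b=d$.
- **Minimum-cost flow [18, 22].** On $m$ arcs with integer capacities and costs of absolute value at most $Z$, an exact minimum-cost circulation can be found deterministically in time $m^{1+o(1)}\log^2Z$.

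#### 3.1.2 Fast switching probabilities

**Lemma 3 (Solving the relaxation).** A point $s\in S_k$ with $\varphi(s)\le(1+\alpha)\varphi_\star$ can be computed in time $m^{1+o(1)}\operatorname{polylog}(m\kappa/\alpha)$.

The proof appears in Appendix A.3.

#### 3.1.3 Fast directions

Each step of the rounding has two tasks. It must move many coordinates by a sizable fraction of their distance to $\{0,1\}$, so that the walk ends quickly. It must also add little energy per unit of variance, because the total variance available is at most $k$. The following lemma, the core of the paper, achieves both.

**Lemma 4 (Directions).** There are absolute constants $c_1,C_1>0$ for which the following holds. Let $u\in[0,1]^F$, and let $J\subseteq F$ consist of $\nu\ge2$ edges with $\sigma_e:=\min\{u_e,1-u_e\}>\xi$. A procedure running in time $\tilde O(m)$ either reports failure or returns a list of vectors $z$ supported on $J$, each satisfying

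$$
\mathbf 1^\top z=0,\qquad |z_e|\le\sigma_e/2\quad(e\in J). \tag{3}
$$

With probability at least $1-\xi^2$, it returns a list for which a uniformly random member $z$ satisfies

$$
\mathsf E\sum_{e\in J}\frac{z_e^2}{\sigma_e^2}\ge\frac{c_1\nu}{\Lambda}, \tag{4}
$$

$$
\mathsf E\,z^\top Mz\le C_1\big(\ell_{\lfloor2\nu/3\rfloor}+\xi\big)\,\mathsf E\|z\|_2^2 . \tag{5}
$$

The proof appears in Appendix A.4.

### 3.2 Rounding by a random walk

The algorithm reserves $p$ units of the budget and walks until at most $p+1$ coordinates remain undecided. It tries logarithmically many values of $p$. Let $I$ consist of $\lceil k/2\rceil$ and all powers of two $1,2,4,\dots$ below it. Let $C_2$ be a sufficiently large absolute constant.

> **Algorithm 1: $\mathsf{Round}(s,\alpha)$**
>
> For each $i\in I$:
>
> 1. Set $p\leftarrow\lfloor3(i-1)/2\rfloor$ and $k'\leftarrow k-p$. Let $u\leftarrow s^0$, the point given by Lemma 2.
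> 2. While $J:=\{e:\xi<u_e<1-\xi\}$ has at least $p+2$ elements, compute a list by Lemma 4. Draw a uniform member $z$ and an independent uniform sign, and set $u\leftarrow u\pm z$.
> 3. Form the candidate that closes exactly the edges with $u_e>m\xi$. If Lemma 4 reported failure, or the loop did not end within $C_2\Lambda^3$ steps, use the candidate $\mathbf 0$ instead.
>
> Estimate the congestion of each candidate with tolerance $\xi$, and return the best.

**Theorem 1 (Rounding within the budget).** There is an absolute constant $C$ such that, for every $s\in S_k$, Algorithm 1 runs in time $\tilde O(m)$ and returns $\tilde s\in\{0,1\}^F$ with $\|\tilde s\|_1\le k$ always, and

$$
\mathsf E\,\varphi(\tilde s)\le(1+\alpha+C\tau)\,\varphi(s).
$$

The proof appears in Appendix A.5. Since $s$ is arbitrary, the rounding can also be applied to the Frank–Wolfe iterates of [1].

### 3.3 End-to-end guarantee

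**Theorem 2 (Approximation and running time).** There is an absolute constant $C'$ for which the following holds. Given any instance of $\mathcal P(d)$ and $\alpha,\delta\in(0,1)$, a randomized algorithm returns a configuration $\tilde s$ with exactly $q$ edges in service. With probability at least $1-\delta$,

$$
\varphi(\tilde s)\le(1+\alpha+C'\tau)\,\varphi_\star .
$$

The running time is $m^{1+o(1)}\operatorname{polylog}\big(m\kappa/(\alpha\delta)\big)$.

**Corollary 2.1.** The following approximation ratios are attained with probability $1-\delta$ in the time of Theorem 2, where $\alpha=1/m$ in (a), (b) and (d).

- (a) $1+O(\kappa n/k)$, for every $k\ge1$.
- (b) $1+O(n/k)$, for $k\ge2n$ and arbitrary weights.
- (c) $1+\alpha+O(w_F/\lambda_2(L_s))$, for every $s\in S_k$ with $\lambda_2(L_s)\ge8w_F$.
- (d) $1+O(n/q)$, for $q\ge3n$, when no backbone is prescribed and the optimum ranges over all connected spanning subgraphs with at most $q$ edges.

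The proofs appear in Appendix A.6. Part (d) removes the backbone assumption of [1] for these budgets.

### 3.4 Optimality of the ratio

**Theorem 3 (Matching hardness).** There is an absolute constant $c_2>0$ for which the following holds. Fix $a>0$ and a polynomial-time computable integer function with $n^a\le k(n)\le n^2/25$ for all large $n$. Consider instances on simple graphs whose backbone is a spanning tree and whose budget is $k=k(n)$.

- (a) With unit weights, it is NP-hard to approximate $\mathcal P(d)$ within a factor $1+c_2n/k$.
- (b) Suppose $k(n)\le c_2n$. With weight $1$ on the backbone and any rational weight $\kappa\ge1$ on the switchable edges, it is NP-hard to approximate $\mathcal P(d)$ within a factor $1+c_2\kappa n/k$.

The proof appears in Appendix A.7. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio for bounded $\kappa$ is therefore $1+\Theta(n/k)$ throughout this range of budgets.

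## 4 Conclusion

Network reconfiguration over a backbone can be approximated in almost-linear time, within the budget, with a worst-case excess that is optimal up to a constant factor. The case left open in the stated range is $c_2n<k<2n$ with unbounded $\kappa$. Our constants are large and we have not implemented the algorithm, so we make no claim about practical speed. Line flow limits, raised in [1], remain to be treated.

## A Proofs

### A.1 Proof of Lemma 1

Call a set of nodes *$r$-separated* if all its pairwise backbone resistances exceed $r$. Every node is within resistance $r$ of a maximal $r$-separated set $K$. Rayleigh monotonicity and the triangle inequality in the merged network then give $\varrho_K(e)\le2r$. Hence

$$
\ell_i\le2w_Fr\quad\text{whenever no } r\text{-separated set has } i+1 \text{ nodes}. \tag{6}
$$

*Part (b).* Take $i=n$ in the definition of $\tau$.

*Part (a).* By (b) we may assume $k<2n$. Some closed walk of $2(n-1)$ backbone edges visits every node, and each edge has resistance at most $1$. So among any $i+1$ nodes, two are within resistance $2n/i$. By (6), $\ell_i\le4\kappa n/i$. Taking $i=\lceil k/2\rceil$ gives $\tau\le\frac12+8\kappa n/k\le9\kappa n/k$.

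*Part (c).* Write $\lambda_2=\lambda_2(L_s)$ and $r=4/\lambda_2$. Suppose $K$ is $r$-separated with $i+1\ge2$ nodes. For $v\in K$, let $\psi_v$ equal $1$ at $v$ and $0$ on $K\setminus\{v\}$, and let it be harmonic for $L_T$ elsewhere. We estimate $\sum_v\psi_v^\top L_s\psi_v$ from both sides.

The sum $\sum_v\psi_v^\top L_T\psi_v$ is the trace of the Schur complement of $L_T$ onto $K$. That complement is the Laplacian of a network on $K$ with the same effective resistances. By Foster's theorem its total conductance is less than $i/r$, so its trace is less than $2i/r$.

At each node, the values $(\psi_v)_{v\in K}$ form a probability vector. Thus $\sum_v(a_e^\top\psi_v)^2\le2$ for every $e$, and the switchable edges contribute at most $2w_Fk$.

For the lower bound, restricting to the coordinates in $K$ gives

$$
\psi_v^\top L_s\psi_v\ge\lambda_2\min_t\|\psi_v-t\mathbf1\|_2^2\ge\lambda_2\,\frac{i}{i+1}.
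$$

Summing over $v$ yields $i\lambda_2<2i/r+2w_Fk$, that is, $i<4\theta k$.

So (6) gives $\ell_i\le8\theta$ for $i=\lceil4\theta k\rceil$. This $i$ is at most $\lceil k/2\rceil$, and $(i-1)/k\le4\theta$. ∎

### A.2 Proof of Lemma 2

Solve $L_sx=d$ with tolerance $\xi^2$ to obtain $\hat x$. For $e\in F$ put $f_e=s_ew_ea_e^\top\hat x$, and orient the edges so that $f_e\ge0$. With the convention $0/0=0$, define

$$
\mathcal E(u):=\sum_{e\in F}\frac{f_e^2}{w_eu_e}+\Big\|d-\sum_{e\in F}f_ea_e\Big\|_{L_T^\dagger}^2 .
$$

We have $d-\sum_ef_ea_e=L_T\hat x+(d-L_s\hat x)$. By (2), $L_T^\dagger\preceq(1+mn\kappa)L_s^\dagger$. If the solve succeeds, the triangle inequality gives

$$
\sqrt{\mathcal E(s)}\le\|\hat x\|_{L_s}+\|d-L_s\hat x\|_{L_T^\dagger}\le\big(1+\xi^2+\xi^2\sqrt{1+mn\kappa}\big)\sqrt{\varphi(s)} .
$$

Hence $\mathcal E(s)\le(1+3\xi)\varphi(s)$.

If $f$ has at most $k'$ nonzero entries, let $s^0$ be the indicator of its support and let $\pi=0$. Otherwise, find by sorting a number $\pi>0$ for which

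$$
s^0_e:=\min\{1,f_e/\sqrt{\pi w_e}\}\quad\text{satisfies}\quad\|s^0\|_1=k' .
$$

This point minimizes $\mathcal E(u)+\pi\|u\|_1$ over the cube, coordinate by coordinate. In both cases $s^0$ minimizes $\mathcal E$ over $S_{k'}$. Therefore

$$
\mathcal E(s^0)\le\mathcal E(k's/k)\le(k/k')\,\mathcal E(s).
$$

Put $h_e=f_e/(s^0_e\sqrt{w_e})$ and

$$
U(u):=\sum_{e\in F}u_eh_e^2+\Big\|d-\sum_{e\in F}u_eh_e\sqrt{w_e}\,a_e\Big\|^2_{L_T^\dagger}.
$$

This is the energy, in the network $L_u$, of the flow that sends $u_eh_e\sqrt{w_e}$ along each $e\in F$ and routes the remaining demand electrically in the backbone. Thomson's principle gives (i).

Next, $U(s^0)=\mathcal E(s^0)$. Also $h_e\ge\sqrt\pi$ on the support of $s^0$, with equality on its fractional coordinates. The inequality gives $U(s^0)\ge\pi k'$, which completes (ii). The equality gives (iii). ∎

### A.3 Proof of Lemma 3

Let $\zeta=\alpha/(4m\kappa)$, so that $2\zeta\le\alpha\varphi_\star$ by (2).

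*The Lagrangian.* For a price $\pi\in(0,2n^2]$, put $h_e(t)=t^2/w_e$ for $e\in T$. For $e\in F$ put

$$
h_e(t)=\min_{0\le u\le1}\Big(\frac{t^2}{w_eu}+\pi u\Big)=
\begin{cases}2\sqrt{\pi/w_e}\,|t|,&|t|\le\sqrt{\pi w_e},\\ t^2/w_e+\pi,&\text{otherwise.}\end{cases}
$$

These functions are convex, and $h_e(t)\ge t^2/\kappa$. By Thomson's principle, the minimum of $h(f):=\sum_eh_e(f_e)$ over flows routing $d$ equals the minimum of $\varphi(s)+\pi\|s\|_1$ over the cube. Let $f^\star$ be a minimizing flow.

*Solving for one price.* Start from the flow on a spanning tree of $T$, which costs at most $n^2$. Let $D$ be the least power of two with $D\ge2n\sqrt\kappa$. Every flow of cost at most $n^2$ has entries bounded by $D/2$. On $[-2D,2D]$, each $h_e$ is $4D$-Lipschitz. Let $\epsilon$ be the largest power of two not exceeding $\zeta/(36mD)$.

Given the current flow $f$, put $g_e(t)=h_e(f_e+t)-h_e(f_e)$. Let $\bar g_e$ be its piecewise linear interpolant on $[-D,D]$ with breakpoints $0,\pm\epsilon,\pm2\epsilon,\pm4\epsilon,\dots,\pm D$. Then

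$$
g_e\le\bar g_e,\qquad \bar g_e(t)\le\tfrac12g_e(2t)+8D\epsilon\quad\text{for }|t|\le D/2. \tag{7}
$$

The first inequality is convexity. For the second, suppose $t\ge\epsilon$ and choose a breakpoint $b\in[t,2t]$. Convexity and $g_e(0)=0$ give $\bar g_e(t)/t\le g_e(b)/b\le g_e(2t)/(2t)$. The case $t\le-\epsilon$ is symmetric, and the case $|t|<\epsilon$ follows from the Lipschitz bound.

Minimizing $\sum_e\bar g_e$ over circulations is a minimum-cost circulation problem with one arc per linear piece. Round the arc costs up to multiples of $\epsilon$, which adds at most $D\epsilon$ per edge. After scaling, the instance has $\tilde O(m)$ arcs and integer data of size $O(D/\epsilon)$. Solve it exactly and add the resulting circulation to $f$, obtaining $f'$.

Comparing with the zero circulation gives $h(f')\le h(f)$. Comparing with $(f^\star-f)/2$ and using (7) gives

$$
h(f')-h(f^\star)\le\tfrac12\big(h(f)-h(f^\star)\big)+9mD\epsilon .
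$$

After $O(\log(n/\zeta))$ rounds the error is at most $\zeta$. The point $s^\pi$ with entries $\min\{1,|f_e|/\sqrt{\pi w_e}\}$ then satisfies

$$
\varphi(s^\pi)+\pi\|s^\pi\|_1\le\min_{s\in[0,1]^F}\big(\varphi(s)+\pi\|s\|_1\big)+\zeta\le\varphi_\star+\pi k+\zeta. \tag{8}
$$

*Choosing the price.* For $\pi=0$ take $s^\pi=\mathbf1$, which satisfies (8) and has mass greater than $k$. For $\pi=2n^2$, the first inequality in (8) and $\varphi(\mathbf 0)\le n^2$ give $\|s^\pi\|_1\le1\le k$. Bisection therefore finds $\pi_-<\pi_+\le\pi_-+\zeta/k$ with $\|s^{\pi_-}\|_1>k\ge\|s^{\pi_+}\|_1$.

By (8), both points satisfy $\varphi(\cdot)+\pi_-\|\cdot\|_1\le\varphi_\star+\pi_+k+\zeta$. So does their convex combination $s$ of mass exactly $k$. Thus $\varphi(s)\le\varphi_\star+2\zeta$. ∎

### A.4 Proof of Lemma 4

All vectors and matrices below are restricted to $J$. Consider the pairs $(t,\mu)$ of powers of two with $\xi\le t\le1$ and $\xi\le\mu\le1/\xi$. For each pair define

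$$
c_e=\big(1+t^2/\sigma_e^2\big)^{-1/2},\qquad D=\operatorname{diag}(c),\qquad H=DMD,
$$

$$
Q=(I+H/\mu)^{-1},\qquad P=Q-\frac{Qcc^\top Q}{c^\top Qc}.
$$

Note that $t^2c_e^2=(1-c_e^2)\sigma_e^2$. By (2), $\|H\|\le mn\kappa\le1/\xi$.

**Step 1: properties of $P$.** We have $P=Q^{1/2}\Pi Q^{1/2}$, where $\Pi$ is the orthogonal projector onto $(Q^{1/2}c)^\perp$. Hence

$$
Pc=0,\qquad 0\preceq P\preceq I,\qquad PQ^{-1}P=P,\qquad\operatorname{tr}P\ge\operatorname{tr}Q-1 .
$$

For a sign vector $g\in\{\pm1\}^J$, the vector $y=Pg$ therefore satisfies

$$
c^\top y=0,\qquad\|y\|_2^2+y^\top Hy/\mu=g^\top Pg\le\nu. \tag{9}
$$

Moreover, $v^\top Pv=\max_{y\perp c}\,(2v^\top y-y^\top Q^{-1}y)$ for every $v$. Let $v$ be $tc_e$ times the $e$-th unit vector, and substitute $z=tDy$. This gives

$$
t^2c_e^2P_{ee}=\max_{z\perp\mathbf1}\Big(2z_e-\sum_{e'\in J}\frac{z_{e'}^2}{\sigma_{e'}^2}-\frac{\|z\|_2^2+z^\top Mz/\mu}{t^2}\Big). \tag{10}
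$$

For fixed $\mu$, the right side is nondecreasing in $t$.

**Step 2: a good pair exists.** Let $j=\lfloor2\nu/3\rfloor\ge1$. Let $\mu_*$ be the least admissible $\mu$ with $\mu\ge12\ell_j$. It exists by (2), and $\mu_*\le24\ell_j+\xi$. Fix $\mu=\mu_*$.

The matrix $H$ is the Gram matrix of the vectors $c_e\sqrt{w_e}L_T^{\dagger/2}a_e$. Let $K$ attain $\ell_j$. By Definition 2.1, each of these vectors is within squared distance $\ell_j$ of the subspace

$$
\{L_T^{\dagger/2}b:\ b\perp\mathbf1,\ \operatorname{supp}b\subseteq K\},
$$

whose dimension is at most $j-1$. So $H$ is the sum of a positive semidefinite matrix of rank at most $j-1$ and one of trace at most $\nu\ell_j$. By Weyl's inequalities, the eigenvalues of $H$ other than the largest $j-1$ sum to at most $\nu\ell_j$. Thus

$$
\nu-\operatorname{tr}Q=\sum_r\frac{\lambda_r(H)}{\lambda_r(H)+\mu_*}\le j-1+\frac\nu{12},
$$

and $\operatorname{tr}P\ge\nu-j-\nu/12\ge\nu/4$ for every $t$.

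Split this trace as $X(t)+Y(t)$, where

$$
X(t)=\sum_e(1-c_e^2)P_{ee},\qquad Y(t)=\sum_ec_e^2P_{ee}.
$$

At $t=\xi$ every $c_e^2\ge\frac12$, so $Y(\xi)\ge\nu/8$. At $t=1$ every $c_e^2\le\frac12$, so $X(1)\ge\nu/8$.

Let $t_*$ be the least admissible $t$ with $X(t)\ge\nu/8$. If $t_*>\xi$, then $Y(t_*/2)\ge\nu/8$, and (10) gives $Y(t_*)\ge Y(t_*/2)/4$. In all cases,

$$
X(t_*)\ge\nu/32,\qquad Y(t_*)\ge\nu/32. \tag{11}
$$

**Step 3: applying $P$.** Let $B$ have rows $c_e\sqrt{w_e}\,a_e^\top$. The Woodbury identity gives

$$
Qv=v-B\,(\mu L_T+B^\top B)^\dagger B^\top v .
$$

The matrix $\mu L_T+B^\top B$ is the Laplacian of a connected graph, and it dominates $B^\top B$. One solve with tolerance $\epsilon$ therefore gives $Qv$ with error at most $\epsilon\|v\|_2$.

The vector $Pg$ is determined by $Qg$ and $Q\bar c$, where $\bar c=c/\|c\|_2$. The only denominator is $\bar c^\top Q\bar c\ge\xi^2/2$. Two solves with tolerance $\xi^7$ thus give $Pg$ with error $O(\xi^3\sqrt m)\le\xi$. Projecting the result orthogonally onto $c^\perp$ does not increase the error. We obtain $\hat y\perp c$ with $\|\hat y-Pg\|_2\le\xi$.

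**Step 4: the procedure.** Go through the pairs in order of nondecreasing $\mu$. For each pair, draw a batch of $R=\lceil C_3\Lambda\rceil$ independent uniform sign vectors, where $C_3$ is a large constant, and compute the vectors $\hat y$. Put $\beta=5\sqrt\Lambda$. Accept the first pair that passes both of the following tests.

- Every $\hat y$ in the batch has $\|\hat y\|_\infty\le\beta$.
- The batch averages of $\sum_ec_e^2\hat y_e^2$ and of $\sum_e(1-c_e^2)\hat y_e^2$ are both at least $2^{-13}\nu$.

Return the vectors $z=tD\hat y/(2\beta)$ of the accepted batch. If no pair passes, report failure. The procedure makes $O(\Lambda^3)$ solves, and we arrange that all succeed except with probability $\xi^3$.

We claim that $(t_*,\mu_*)$ passes except with probability $O(\xi^3)$. The rows of $P$ have norm at most $1$. By Hoeffding's inequality, $|(Pg)_e|>4\sqrt\Lambda$ has probability at most $2\xi^8$. A union bound handles the first test.

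For the second test, let $\omega_e$ be either $c_e^2$ or $1-c_e^2$. By Cauchy–Schwarz and (11),

$$
\mathsf E\sum_e\omega_e(Pg)_e^2=\sum_e\omega_e(P^2)_{ee}\ge\sum_e(\omega_eP_{ee})^2\ge2^{-10}\nu .
$$

The random sum lies in $[0,\nu]$ by (9). By Hoeffding's inequality, its batch average is at least $2^{-11}\nu$ except with probability $\xi^3$. Replacing $Pg$ by $\hat y$ changes the square root of this average by at most $\xi$, so the test passes.

Consequently, with probability at least $1-\xi^2$, all solves succeed and a pair with $\mu\le\mu_*$ is accepted.

**Step 5: the guarantees.** We have $\mathbf1^\top z=t\,c^\top\hat y/(2\beta)=0$. Also $|z_e|\le tc_e/2\le\sigma_e/2$ by the first test. So (3) holds for every returned list.

The second test gives

$$
\mathsf E\sum_e\frac{z_e^2}{\sigma_e^2}\ge\frac{2^{-13}\nu}{4\beta^2},\qquad
\mathsf E\|z\|_2^2\ge\frac{2^{-13}t^2\nu}{4\beta^2}.
$$

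The first bound is (4). When the solves succeed, (9) gives

$$
\|\hat y\|_H\le\sqrt{\mu\nu}+\xi\|H\|^{1/2}\le2\sqrt{\mu\nu}.
$$

Hence $z^\top Mz\le4\mu\nu t^2/(4\beta^2)\le2^{15}\mu\,\mathsf E\|z\|_2^2$. Since $\mu\le24\ell_j+\xi$, this proves (5). ∎

### A.5 Proof of Theorem 1

The running time follows from Lemmas 2 and 4 and the limit on the number of steps. For each $i\in I$ we have $i-1<k/2$. Thus $p<3k/4$ and $k'>k/4$.

**Budget.** If $s^0$ is integral, the candidate is $s^0$ itself. Otherwise, (3) keeps $u$ in the cube with $\|u\|_1=k'$. Suppose the loop ends, and let $n_1$ count the coordinates with $u_e\ge1-\xi$. Then $n_1\le k'+m\xi<k'+1$, so $n_1\le k'$.

If no edge of $J$ is closed, the candidate has $n_1\le k$ edges. If some $e\in J$ is closed, then $k'>n_1(1-\xi)+m\xi\ge n_1$. The candidate then has at most $(k'-1)+(p+1)=k$ edges.

**Number of steps.** Fix $i$. For the analysis, halt the walk as soon as Lemma 4 fails to supply a list satisfying (4) and (5). This has probability at most $C_2\Lambda^3\xi^2\le\xi$. The member $z$ and its sign are drawn after the list is fixed, so (4) and (5) apply to every step that is taken.

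While the walk is running, let

$$
\Psi=\sum_{e\in J}\ln\frac{8u_e(1-u_e)}{\xi},
$$

and let $\Psi=0$ afterwards. Each term lies in $[1,2\Lambda]$. By (3), each term is still positive after a step, so removing coordinates from $J$ can only decrease $\Psi$. Averaging over the sign changes the term of $e$ by

$$
\tfrac12\ln\Big(1-\frac{z_e^2}{u_e^2}\Big)+\tfrac12\ln\Big(1-\frac{z_e^2}{(1-u_e)^2}\Big)\le-\frac{z_e^2}{2\sigma_e^2}.
$$

By (4), a step decreases $\Psi$ in expectation by at least $c_1|J|/(2\Lambda)\ge c_1\Psi/(4\Lambda^2)$. Initially $\Psi\le2m\Lambda$, and $\Psi\ge1$ while the walk runs. For large $C_2$, the probability that it is still running after $C_2\Lambda^3$ steps is therefore at most $\xi$.

**Congestion.** Let $i_*$ attain $\tau$, and let $i$ be the least element of $I$ with $i\ge i_*$. Then $\ell_i\le\tau$ and $i-1\le2(i_*-1)\le2k\tau$. Hence $p\le3k\tau$, and

$$
k/k'\le\min\{4,\,1+12\tau\}. \tag{12}
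$$

Condition on the success of Lemma 2 for this $i$. At each step $|J|\ge p+2\ge3i/2$, so $\lfloor2|J|/3\rfloor\ge i$. Moreover, $J$ consists of fractional coordinates of $s^0$. By Lemma 2(iii) and (5), a step increases $U$ in expectation by at most

$$
\pi C_1(\tau+\xi)\,\mathsf E\|z\|_2^2 .
$$

The same step decreases $V(u):=\sum_{e\in F}u_e(1-u_e)$ in expectation by exactly $\mathsf E\|z\|_2^2$. So $U+\pi C_1(\tau+\xi)V$ is a supermartingale. Since $V\ge0$ and $\pi V(s^0)\le\pi k'\le U(s^0)$, the last point $u$ of the walk satisfies

$$
\mathsf E\,\varphi(u)\le\mathsf E\,U(u)\le\big(1+C_1(\tau+\xi)\big)(1+3\xi)\frac k{k'}\,\varphi(s). \tag{13}
$$

If the loop ends normally, the candidate $\hat s$ satisfies $u\le\hat s+m\xi\mathbf1$. By (2), $L_u\preceq(1+m^2n\kappa\xi)L_{\hat s}$. Hence $\varphi(\hat s)\le(1+c_0\alpha)\varphi(u)$. Choosing among the candidates by their estimates loses a further factor of at most $1+3\xi$.

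All the failure events together have probability $O(\xi)$. On them, the output still has congestion at most $n^2\le2mn^2\kappa\,\varphi(s)$. They therefore add $O(c_0\alpha)\varphi(s)$ to the expectation. Combining these bounds with (12) and (13) gives

$$
\mathsf E\,\varphi(\tilde s)\le\big(1+O(c_0\alpha)+O(\tau)\big)\varphi(s).
$$

The theorem follows when $c_0$ is small enough. ∎

### A.6 Proofs of Theorem 2 and Corollary 2.1

Apply Lemma 3 and then Theorem 1, both with accuracy $\alpha/20$. The output $\tilde s$ lies in $S_k$, so $\varphi(\tilde s)-\varphi_\star\ge0$. This excess has expectation at most $(\alpha/8+2C\tau)\varphi_\star$. By Markov's inequality, with probability at least $1/2$,

$$
\varphi(\tilde s)\le(1+\alpha/4+4C\tau)\varphi_\star .
$$

Repeat the rounding $\lceil\log_2(2/\delta)\rceil$ times. Estimate each outcome with tolerance $\alpha/10$ and total failure probability $\delta/2$, and keep the best. This selection loses a factor of at most $1+\alpha/4$. Finally, close further switches until exactly $k$ are closed, which cannot increase $\varphi$. This proves Theorem 2 with $C'=5C$.

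Parts (a)–(c) of the corollary follow from Lemma 1, since $1/m\le n/k$.

For (d), we may assume $q<m$. Use any spanning tree as the backbone, so that $k=q-n+1\ge2n$. Let $S$ be an optimal subgraph, with Laplacian $L_S$. The point $s=(k/q)\mathbf1_{S\setminus T}$ lies in $S_k$ and satisfies $L_s\succeq(k/q)L_S$. Thus $\varphi_\star$ is at most $q/k=1+O(n/q)$ times the optimum. Theorem 2 and Lemma 1(b) complete the proof. ∎

### A.7 Proof of Theorem 3

We use the following theorem of Petrank [23]. Take three disjoint sets of $h$ elements each, and a family of triples with one element from each set, such that each element lies in at most $B$ triples. For some absolute constants $B$ and $\gamma>0$, it is NP-hard to distinguish two cases:

- **Yes:** there is a perfect matching.
- **No:** every matching has at most $(1-\gamma)h$ triples.

Taking disjoint copies of an instance preserves both cases. We may assume that $1/\gamma$ is an integer. Put $R_0=144(B+1)/\gamma$.

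**The core.** Fix an integer $R\ge R_0$. Create a root $o$, one node for each triple, and one node for each element. Join each triple node and each element node to $o$ by its own backbone path of $R$ unit edges. Add switchable unit edges from each triple node to $o$ and to its three elements. Place demand $1$ at each element and $-3h$ at $o$. The core is a simple graph with at most $1+(B+3)hR$ nodes.

In the Yes case, close the $4h$ edges belonging to the triples of a perfect matching. Routing along them costs $9h+3h=12h$.

In the No case, we claim that

$$
\text{closing at most }4h+\gamma h/4\text{ core edges leaves congestion at least }24hR/R_0. \tag{14}
$$

Let $S$ be the set of closed switchable edges. Suppose $S$ connects $t$ triple nodes and $3h-u$ elements to $o$. Then $|S|\ge t+3h-u$.

These $t$ triples cover the $3h-u$ elements. Take a maximal matching among them; each remaining triple covers at most two further elements. Hence $3h-u\le2t+(1-\gamma)h$. Eliminating $t$ gives

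$$
\gamma h\le2(|S|-4h)+3u,
$$

so $u\ge\gamma h/6$.

The components of $S$ that contain the other $u$ elements have at most $(B+1)u$ nodes in total. Their $u$ units of demand must leave through at most $(B+1)u$ backbone paths, each of resistance $R$. By Cauchy–Schwarz this costs at least $uR/(B+1)\ge24hR/R_0$, which proves (14). The argument does not depend on the weights of the switchable edges.

**Choice of size.** Given a matching instance of size $h_0$, take $n$ polynomially large in $h_0$, so that $\min\{n,k(n)\}/h_0$ exceeds a large constant. Let $h$ be the largest multiple of $h_0$ not exceeding

$$
\min\Big\{\frac k4,\ \frac{n}{2(B+3)R_0}\Big\}.
$$

Build the core on $h/h_0$ copies of the instance. In both cases below, we bring the number of nodes up to $n$ by adding backbone leaves with zero demand.

**Small budgets.** Suppose the minimum is $k/4$; this holds when $k\le c_2n$ and $c_2$ is small. Take

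$$
R=\Big\lfloor \frac{n}{2(B+3)h}\Big\rfloor\ \ge\ \max\Big\{R_0,\ \frac{n}{(B+3)k}\Big\}.
$$

We have $4h\le k<4h+4h_0\le4h+\gamma h/4$. Give the switchable edges weight $\kappa\ge1$. The optimum is at most $12h/\kappa$ in the Yes case, and at least $24hR/R_0$ in the No case. The ratio is at least

$$
2\kappa R/R_0\ge1+\kappa R/R_0=1+\Omega(\kappa n/k).
$$

This proves (b), and it proves (a) for these budgets.

**Large budgets.** Otherwise $h=\Omega(n)$. Take $R=R_0$ and $k_1=k-4h$. Attach a *reservoir* consisting of two sets of $\lceil\sqrt{k_1}\rceil$ new nodes. Join each new node to $o$ by a unit backbone edge, and place $k_1$ distinct unit switchable edges between the two sets. Since $k\le n^2/25$, the total number of nodes is at most $n$.

Fix a constant integer $b$ with $b^2\ge96/\gamma$. Let $x$ equal $b$ on the first set and $0$ elsewhere. Add the demand $d'=L'x$, where $L'$ is the Laplacian of the reservoir with all its edges closed. The core and the reservoir meet only at $o$, and each has a balanced demand, so their congestions add.

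With all its edges closed, the reservoir has congestion

$$
E_0=x^\top L'x=b^2\big(k_1+\lceil\sqrt{k_1}\rceil\big)\le2b^2k .
$$

If $j$ of its edges are open and the resulting Laplacian is $L''$, its congestion is at least

$$
2d'^\top x-x^\top L''x=E_0+b^2j .
$$

In the Yes case the optimum is at most $E_0+12h$. In the No case, a feasible configuration either closes at most $4h+\gamma h/4$ core edges, or leaves at least $\gamma h/4$ reservoir edges open. By (14) and the choice of $b$, its congestion is at least $E_0+24h$ either way. The ratio is therefore at least

$$
1+\frac{12h}{E_0+12h}\ge1+\frac{12h}{(2b^2+3)k}=1+\Omega(n/k).
$$

All implied constants depend only on $B$ and $\gamma$, so a single $c_2>0$ suffices. ∎
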